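# Order-Optimal Dwell Times for Switched Linear Systems with a Stable Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched linear system with a Hurwitz convex combination of modes can be stabilized by fast switching. We determine how slow the switching can be in the worst case. Suppose that, in some quadratic metric, the averaged flow contracts at rate $\eta$, the $m\ge2$ modes have norms at most $M$, and their commutators have norms at most $K\in(0,2M^2]$. For $\eta\le M/720$, the largest dwell time that suffices for all such systems, in all dimensions, equals
$$\frac1M\max\Big\{\frac{\eta}{M},\ \sqrt{\frac{\ell}{m}},\ \frac{\ell}{m}\Big\},\qquad \ell=\log\Big(1+\frac{\eta M}{K}\Big),$$
up to absolute constants. A periodic signal attains this order. No switching law improves on it, even with state feedback and only an average dwell-time constraint. In dimension $n\ge2$, for $\eta\le10^{-7}K/(n^3M)$, the worst-case average dwell time has order $\sqrt{\eta/(MKd)}$, where $d=\min\{m,n^2\}$ in open loop and $d=\min\{m,n\}$ under feedback.

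## I. Introduction

Averaging shows that the system
$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n,\quad \sigma(t)\in\{1,\dots,m\},$$
can be stabilized by switching whenever some convex combination of its modes is Hurwitz. Since switches are costly, one wants to know how frequent they have to be. We study this question in terms of the data used by commutator-based certificates.

Let $m\ge2$, $0<\eta\le M$ and $0<K\le 2M^2$. The class $\mathcal F=\mathcal F(m,M,K,\eta)$ consists of the real families $(A_1,\dots,A_m)$, of any dimension, that admit a metric $P\succ0$ and a duty vector $\alpha$ in the simplex $\Delta^{m-1}$ such that $S=\sum_i\alpha_iA_i$ satisfies
$$S^\top P+PS\preceq-2\eta P,\qquad \|A_i\|_P\le M,\qquad \|[A_i,A_j]\|_P\le K. \tag{1}$$
A signal has *dwell time* $h$ if consecutive switches are at least $h$ apart. We call it *$h$-slow* if, for some $N_0\ge0$ and arbitrarily large $T$, it has at most $N_0+T/h$ switches in $(0,T)$. Every signal with dwell time $h$, or with average dwell time $h$ in the sense of [2], is $h$-slow.

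Stabilization through a stable average is classical [3], [4]. Explicit period bounds based on commutators were given by Porfiri, Roberson and Stilwell [5]. Our starting point is the certificate of Mallik and Chopra [1], which uses generator and commutator norms in a Lyapunov metric and treats a fixed cyclic order. They name sharper bounds and other switching orders as future work. All of these are sufficient conditions for particular schedules, and they leave open what the best schedule can achieve. Robust Lie-algebraic criteria [6] address the different problem of arbitrary switching among stable modes.

The closest techniques come from product formulas. For small $\eta$, second-order splitting estimates [7] yield an average dwell time of order $m^{-1}\sqrt{\eta/(MK)}$. Splittings with positive coefficients cannot have higher order [8]. For unitary dynamics, Campbell [9] removed the dependence on $m$ by independent sampling, and Childs, Ostrander and Su [10] reduced the leading error by a factor $m$ through random permutations. Neither bound involves commutators. Kim and García-Pintos [11] use a uniformly random insertion time to cancel first-order errors. Liu [12] expands a reshuffled product of symmetric matrices around the averaged semigroup, in a manner related to Lemma 1 below. Our bookkeeping follows Feynman's time-ordered calculus [13].

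Put
$$h_*:=\frac1M\max\Big\{\frac{\eta}{M},\sqrt{\frac{\ell}{m}},\frac{\ell}{m}\Big\},\qquad \ell:=\log\Big(1+\frac{\eta M}{K}\Big). \tag{2}$$
To our knowledge, the following are the first matching bounds that range over all switching signals.

- Every family in $\mathcal F$ is exponentially stabilized by a periodic signal with dwell time $h_*/72$ (Theorem 5). The proof uses a dimension-free commutator bound for reshuffled products, valid for arbitrarily long periods.
- If $\eta\le M/720$, some family in $\mathcal F$ of dimension $2^m$ has an initial state whose trajectory is unbounded under every $(5\cdot10^4h_*)$-slow signal (Theorem 7). This covers aperiodic, randomized and feedback switching, with any duty fractions.
- In dimension $n\ge2$, for $\eta\le10^{-7}K/(n^3M)$, the number $m$ is replaced by $\min\{m,n^2\}$ in open loop and by $\min\{m,n\}$ under feedback (Theorem 11). For $m\ge n^2$, feedback therefore lengthens the worst-case average dwell time by a factor of order $\sqrt n$.

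## II. Single-Scale Reshuffling

A change of coordinates and of time scale gives $P=\mathbb I$ and $M=1$, so that $\eta\le1$ and $K\le2$. We use this normalization in all lemmas and proofs. For $x\ge0$ define
$$\varphi(x):=\min\{x^2,x\},\qquad f(x):=e^x-x=\sum_{k\ne1}\frac{x^k}{k!}.$$
Then $\varphi(cx)\ge c\varphi(x)$ for $c\ge1$, and
$$1\le f(x)\le e^{\varphi(x)},\qquad f'(x)\le\tfrac32f(x). \tag{3}$$
Indeed, $f\le1+x^2$ on $[0,1]$ and $f\le e^x$ everywhere. The last inequality reads $e^x-3x+2\ge0$, and the minimum of the left side is $5-3\log3>0$.

### A. Random schedules and their second moments

On symmetric matrices with the spectral norm, let
$$L_i(Y):=A_i^\top Y+YA_i,\qquad L:=\sum_i\alpha_iL_i .$$
Then $e^{tL_i}(Y)=e^{tA_i^\top}Ye^{tA_i}$, and
$$\|L_i\|\le2,\qquad\|[L_i,L_j]\|\le2K,\qquad\|e^{tL}\|\le e^{\omega_0t}\quad(t\ge0). \tag{4}$$
For the duty vector in (1) we take $\omega_0=-2\eta$. This section also applies to any other duty vector, with $\omega_0=2$.

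A *slot* $s$ consists of a mode $i_s$, a duration $t_s>0$ and an interval $J_s$, called its *window*. A *plan* on $[0,T]$ is a finite collection of slots with windows in $[0,T]$ such that
$$\sum_{s:\,i_s=i}\frac{t_s}{|J_s|}\mathbf 1_{J_s}=\alpha_i\quad\text{a.e. on }[0,T],\qquad i=1,\dots,m. \tag{5}$$
To execute a plan, draw independent uniform points $u_s\in J_s$ and run the slots back to back in increasing order of $u_s$. By (5), the total duration is $T$. Let $\Phi$ denote the resulting random propagator.

A *word* on $J=[a,b]$ is a sequence $w=((i_1,v_1),\dots,(i_r,v_r))$ of *letters*, each consisting of a mode and a time, with $a\le v_1\le\dots\le v_r\le b$. Write $|w|=r$ and
$$G_J(w):=e^{(v_1-a)L}L_{i_1}e^{(v_2-v_1)L}\cdots L_{i_r}e^{(b-v_r)L}.$$
For an operator-valued function $G$ of words on $J$, and a slot with $J_s\subseteq J$, define
$$(R_sG)(w):=\sum_{k\ge0}\frac{t_s^k}{k!}\sum_{\theta\in\{0,1\}^k}(-1)^{|\theta|}\,\mathbb E\,G(w\oplus\theta). \tag{6}$$
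Here $u_s,u_{s,1},u_{s,2},\dots$ are independent and uniform on $J_s$. The word $w\oplus\theta$ is obtained by inserting $k$ letters of mode $i_s$ into $w$. The $j$th is placed at $u_s$ if $\theta_j=0$ and at $u_{s,j}$ if $\theta_j=1$. Almost surely, new ties occur only between identical letters.

All functions below grow at most exponentially in $|w|$. Hence the series converge absolutely and the operations $R_s$ commute.

**Lemma 1 (Expansion around the averaged flow).** *For every plan,*
$$\mathbb E\,\Phi^\top\Phi=\mathcal M(\mathbb I),\qquad \mathcal M:=\Big(\prod_sR_s\,G_{[0,T]}\Big)(\emptyset).$$

*Proof.* Condition on the points $u_s$. In (6), the terms with $p$ zeros and $q$ ones have total coefficient $t_s^p(-t_s)^q/(p!\,q!)$. Fix the numbers $p_s$ and sum over all $q_s$. On each interval between the fixed letters, this produces the Dyson series for the propagator with generator
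$$L-\sum_s\frac{t_s}{|J_s|}\mathbf 1_{J_s}(v)L_{i_s}.$$
By (5) this generator vanishes, so the propagator is the identity. Summing over the $p_s$ now gives the product of the operators $e^{t_sL_{i_s}}$, arranged from left to right by increasing $u_s$. This product maps $\mathbb I$ to $\Phi^\top\Phi$. ∎

### B. The cost of moving one letter

Two words *differ by a move* if one arises from the other by deleting a letter and inserting a letter of the same mode anywhere. Let $\nu$ be the number of letters whose mode differs from that of the moved letter. We say that $G$ has *type* $(\omega,\mu,\kappa,\lambda)$ on $J$ if, for all words and all moves,
$$\|G(w)\|\le e^{\omega|J|}\mu^{|w|}, \tag{7}$$
$$\|G(w)-G(w')\|\le e^{\omega|J|}\mu^{|w|}\,\kappa\,(\lambda|J|+\nu). \tag{8}$$
Increasing any parameter preserves these inequalities.

**Lemma 2 (Initial type).** *$G_J$ has type $(\omega_0,2,K,1)$.*

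*Proof.* Inequality (7) follows from (4). If a letter of mode $i$ is moved, the difference has the form $\pm U[L_i,W]V$, where $W$ is the product of the factors between its two positions. Expand $[L_i,W]$ by the Leibniz rule. A letter of mode $i$ contributes zero, and any other letter contributes a commutator of norm at most $2K$. A propagator contributes
$$\|[L_i,e^{tL}]\|=\Big\|\int_0^te^{vL}[L_i,L]e^{(t-v)L}dv\Big\|\le2Kte^{\omega_0t}.$$
The total is at most $e^{\omega_0|J|}\big(2K|J|\,2^{|w|-1}+2K\nu\,2^{|w|-2}\big)$, which gives (8). ∎

**Lemma 3 (Commutator bound for reshuffling).** *Let $G$ have type $(\omega,\mu,\kappa,\lambda)$ on $J$, with $\mu\le3$. For finitely many slots with windows in $J$, set*
$$\widehat G:=\prod_sR_s\,G,\quad F:=\prod_sf(6t_s),\quad\widehat\lambda:=\lambda+\frac{9}{|J|}\sum_st_s,\quad\delta:=\frac{\kappa(F-1)}2 .$$
*Then*
$$\|\widehat G(w)-G(w)\|\le e^{\omega|J|}\mu^{|w|}\min\big\{F-1,\ \delta(\widehat\lambda|J|+|w|)\big\}, \tag{9}$$
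*and $\widehat G$ has type $(\omega+\widehat\lambda\delta,\ \mu e^\delta,\ \kappa F,\ \widehat\lambda)$.*

*Proof.* Expand $\widehat G(w)$ over multi-indices $k=(k_s)$ using (6). The term $k=0$ is $G(w)$. Every term with some $k_s=1$ vanishes, because $u_s$ and $u_{s,1}$ have the same law and are used nowhere else in that term. All sums below exclude such multi-indices.

Put $x_s=6t_s$ and $c_k=\prod_sx_s^{k_s}/k_s!$, and call $s$ *active* if $k_s>0$. By (3),
$$\sum_kc_k=F,\qquad\sum_k|k|c_k=F\sum_s\frac{x_sf'(x_s)}{f(x_s)}\le9F\sum_st_s. \tag{10}$$
Restricting to multi-indices with at least two active slots, and using $f\ge1$, we obtain
$$\sum_{\ge2\text{ active}}|k|c_k=\sum_sx_sf'(x_s)\Big(\frac F{f(x_s)}-1\Big)\le9(F-1)\sum_st_s. \tag{11}$$

Write $B=e^{\omega|J|}\mu^{|w|}$. The term indexed by $k$ involves $2^{|k|}$ words of length $|w|+|k|$. Since $2\mu\le6$, its norm is at most $Bc_k$. Summing over $k\ne0$ gives the first bound in (9).

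For the second bound, fix $k\neq0$ and an active slot $s$. Pair the sign patterns that differ only in the first entry belonging to $s$. The two words in a pair carry opposite signs and differ by a move. For this move $\nu\le|w|+|k|$, and $\nu\le|w|$ if $s$ is the only active slot. By (8), the term has norm at most
$$\tfrac12Bc_k\,\kappa\big(\lambda|J|+|w|+|k|\,\mathbf 1_{\{\ge2\text{ active}\}}\big).$$
Summing with (11) completes the proof of (9). Since $1+x\le e^x$, inequality (7) follows for $\widehat G$ with the stated parameters.

Finally, if $w$ and $w'$ differ by a move, they still do after the same $|k|$ letters are inserted into both, and $\nu$ increases by at most $|k|$. Thus (10) gives
$$\|\widehat G(w)-\widehat G(w')\|\le B\kappa\sum_kc_k(\lambda|J|+\nu+|k|)\le B\kappa F(\widehat\lambda|J|+\nu).\qquad∎$$

## III. Multiscale Lyapunov Contraction

If all modes share one window, a mode with a small duty fraction receives a short slot. To obtain a true dwell time, we visit such modes less often.

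**Algorithm 1 (Dyadic reshuffling).** The inputs are $\alpha$ and $h>0$.

1. Discard the modes with $\alpha_i=0$.
2. Let $q_i\ge0$ be the least integer with $2^{q_i}\alpha_i\ge1$. Set $t_i=2^{q_i}\alpha_ih\in[h,2h)$ and $T=2^{\max_iq_i}h$.
3. For each dyadic subinterval of $[0,T]$ of length $2^{q_i}h$, create a slot with that window, mode $i$ and duration $t_i$.
4. Execute this plan repeatedly, with independent draws.

Condition (5) holds by construction, and every realization has dwell time $h$. The algorithm does not use the matrices. We analyze it one scale at a time.

**Lemma 4 (Concatenation).** *Let $J$ be the union of consecutive intervals $J_1,J_2$. Suppose that $G(w_1w_2)=G_1(w_1)G_2(w_2)$ for all words $w_j$ on $J_j$. If $G_1$ and $G_2$ have the same type, then $G$ has that type.*

*Proof.* Submultiplicativity gives (7), and also (8) for a move within one part. For a move from $J_1$ to $J_2$, first move the letter to the common endpoint, as the last letter on $J_1$. Then regard it as the first letter on $J_2$, which leaves $G$ unchanged, and move it to its destination. The two costs $\kappa(\lambda|J_j|+\nu_j)$ add up to $\kappa(\lambda|J|+\nu)$. ∎

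Define the scalar loss
$$D(h):=\min\Big\{72M^2h,\ \frac{5K}{M}\big(e^{m\varphi(12Mh)}-1\big)\Big\}.$$

**Theorem 5 (Stabilization with dwell time).** *Assume (1). If $D(h)<2\eta$, the propagator of one round of Algorithm 1 satisfies*
$$\mathbb E\,\Phi^\top P\Phi\preceq e^{-(2\eta-D(h))T}P. \tag{12}$$
*The random schedule is then mean-square exponentially stabilizing, and some periodic signal with dwell time $h$ is exponentially stabilizing. Moreover, $D(h)\le\eta$ for all $h\le h_*/72$.*

*Proof.* Apply Lemma 3 to $G_{[0,T]}$ and all slots at once. The first bound in (9), together with (3), gives
$$\|\mathcal M\|\le\exp\Big(-2\eta T+36\sum_st_s^2\Big)\le e^{(-2\eta+72h)T}.$$
By Lemma 1, this proves (12) when $D(h)=72h$.

Suppose now that $D(h)$ equals the second expression. For $q\ge-1$ put
$$\kappa_q=K\prod_{q_i\le q}f(6t_i),\qquad\lambda_q=1+9\sum_{q_i\le q}\alpha_i\le10,$$
$$\mathsf t_q=\big(-2\eta+5(\kappa_q-K),\ 2e^{(\kappa_q-K)/2},\ \kappa_q,\ \lambda_q\big).$$
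By (3), $5(\kappa_q-K)\le D(h)<2$. In particular, the second entry of $\mathsf t_q$ is less than $3$. We claim that, for every dyadic interval $J$ of length $2^qh$ with $q\ge0$, the function $\prod_{J_s\subseteq J}R_s\,G_J$ has type $\mathsf t_q$.

First apply only the slots whose windows are strictly contained in $J$. If $q=0$ there are none, and Lemma 2 gives type $\mathsf t_{-1}$. If $q\ge1$, each such window lies in one half of $J$, so the resulting function factors over the two halves. By induction and Lemma 4, it has type $\mathsf t_{q-1}$.

The remaining slots have window $J$, and there is one for each mode with $q_i=q$. For these slots, Lemma 3 has
$$\kappa_{q-1}F=\kappa_q,\qquad\widehat\lambda=\lambda_q,\qquad\delta=\tfrac12(\kappa_q-\kappa_{q-1}).$$
Since $\widehat\lambda\delta\le5(\kappa_q-\kappa_{q-1})$, the claim follows. Taking $J=[0,T]$ and the empty word proves (12).

For independent rounds $\Phi_1,\Phi_2,\dots$, iteration of (12) gives
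$$\mathbb E\|\Phi_j\cdots\Phi_1\|_F^2\le ne^{-(2\eta-D(h))jT}.$$
Growth within a round is at most $e^T$, so mean-square stability follows. For large $j$ the right side is below one. Some realization of $j$ rounds is then a strict contraction, and its periodic repetition is exponentially stabilizing.

Finally, let $h\le h_*/72$. If $h_*=\eta$, then $D(h)\le72h\le\eta$. Otherwise $\varphi(h_*)=\ell/m$, so $m\varphi(12h)\le\ell/6$ and
$$D(h)\le5K\big((1+\eta/K)^{1/6}-1\big)\le\eta.\qquad∎$$

## IV. A Matching Obstruction

We use only one property of slow signals: they often leave many modes idle. For a signal on $d\ge2$ modes, define the discrepancies
$$y_i(t):=\tfrac14\Big(\big|\{v\in[0,t]:\sigma(v)=i\}\big|-\frac td\Big).$$
While mode $i$ is idle, $y_i$ is affine with slope $-1/(4d)$.

**Lemma 6 (Idle modes).** *Let $\sigma$ be an $h$-slow signal on $d\ge2$ modes, and let $\tau=dh/4$. Call a block $[j\tau,(j+1)\tau]$* sparse *if at least $d/3$ modes are idle throughout its interior. For arbitrarily large $T$, the interval $[0,T]$ contains at least $T/(2\tau)-N_0-1$ sparse blocks.*

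*Proof.* A block with fewer than $d/2$ interior switches leaves at least $\lfloor d/2\rfloor\ge d/3$ modes idle. The other blocks number at most $2(N_0+T/h)/d\le N_0+T/(2\tau)$. ∎

The family below couples diagonal modes by uniform resampling, as in Kingman's mutation model [14]. Its instability is a form of dispersal-induced growth [15].

**Theorem 7 (Obstruction to slow switching).** *Let $\eta\le M/720$ and $h=5\cdot10^4h_*$. There is a family in $\mathcal F$ of symmetric Metzler matrices of size $2^m$ such that, under every $h$-slow signal, every trajectory starting in the open positive orthant is unbounded. For $m=2$ the size can be taken to be $2$.*

*Proof.* Set $\tau=mh/4$ and $\gamma=\min\{K/8,1/\tau\}\le1/4$. Index the coordinates by $\varepsilon\in\{\pm1\}^m$, and write $\bar\varepsilon=\frac1m\sum_i\varepsilon_i$. Let $\Pi$ be the orthogonal projection onto the constant vectors, and define
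$$A_i=C_i+\gamma(\Pi-\mathbb I)-\eta\mathbb I,\qquad C_i=\operatorname{diag}\Big(\frac{\varepsilon_i-\bar\varepsilon}4\Big).$$
Since $\sum_iC_i=0$, uniform duty gives $S\preceq-\eta\mathbb I$. Also $\|A_i\|\le\frac12+\gamma+\eta\le1$, and $[A_i,A_j]=\gamma[C_i-C_j,\Pi]$ has norm at most $\gamma\le K$. Thus (1) holds with $P=\mathbb I$.

By positivity it suffices to treat $x(0)=\mathbf 1$. The $\varepsilon$ entry of $\int_s^tC_\sigma$ is $\varepsilon\cdot(y(t)-y(s))$. Averaging its exponential over $\varepsilon$ gives
$$z(s,t)=\prod_{i=1}^m\cosh\big(y_i(t)-y_i(s)\big)\ge1. \tag{13}$$
Expand the propagator in powers of $\gamma\Pi$. The coordinate average of $x(T)$ is then
$$\bar x(T)=e^{-\eta T}\,\mathbb E\prod_{j=0}^{r}z(v_j,v_{j+1}), \tag{14}$$
where $v_1<\dots<v_r$ are the points of a Poisson process of rate $\gamma$ on $[0,T]$, $v_0=0$ and $v_{r+1}=T$.

Let $J$ be a sparse block and let $s$ be any earlier time. For a mode idle in $J$, the mean of $|y_i(t)-y_i(s)|$ over $t\in J$ is at least $\tau/(16m)=h/64$. Jensen's inequality, applied to $\exp$ and then to $\log\cosh$, yields
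$$\frac1\tau\int_Jz(s,t)\,dt\ge\Lambda:=\cosh(h/64)^{m/3}. \tag{15}$$

If $J$ contains exactly one Poisson point $v_j$, put $\xi_J=z(v_{j-1},v_j)$. Otherwise put $\xi_J=1$. The product in (14) is at least $\prod_J\xi_J$, taken over the sparse blocks in $[0,T]$. By (15) and $\gamma\tau\le1$, the conditional expectation of $\xi_J$ given the process before $J$ is at least
$$1+\gamma\tau e^{-\gamma\tau}(\Lambda-1)\ge\Theta:=1+\frac{\gamma\tau}{e}(\Lambda-1).$$
Successive conditioning and Lemma 6 give $\bar x(T)\ge e^{-\eta T}\Theta^{T/(2\tau)-N_0-1}$ for arbitrarily large $T$. It remains to prove $\Theta>e^{2\eta\tau}$.

We have $\log\cosh x\ge\frac25\varphi(x)$. On $[0,1]$ this follows from $\log\cosh x\ge x^2/2-x^4/12$, and for $x\ge1$ from convexity. Since $h/64\ge781h_*$, $\varphi(h_*)\ge\ell/m$ and $\eta\le\min\{h_*,1/720\}$,
$$\log\Lambda\ge\frac{2m}{15}\varphi\Big(\frac h{64}\Big)=\frac{\tau}{120}\min\Big\{1,\frac h{64}\Big\}\ge\max\{88\ell,\ 6\eta\tau\}.$$

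If $\gamma=1/\tau$, then $\Theta\ge\Lambda^{1/e}\ge e^{6\eta\tau/e}>e^{2\eta\tau}$. If $\gamma=K/8$, then
$$\Lambda-1\ge\Lambda^{1/2}(\Lambda^{1/2}-1)\ge e^{3\eta\tau}\big((1+\eta/K)^{44}-1\big)\ge\frac{44\eta}Ke^{3\eta\tau}.$$
As $44>16e$, we get $\Theta-1>2\eta\tau e^{3\eta\tau}>e^{2\eta\tau}-1$.

For $m=2$, keep only the coordinates $\varepsilon=\pm(1,-1)$. Then $y_2=-y_1$, and $z(s,t)=\cosh\big(2y_1(t)-2y_1(s)\big)$ is at least the product in (13). The rest of the proof is unchanged. ∎

**Remark 8 (The three regimes).** For $\eta\le M/720$, Theorems 5 and 7 identify (2) as the worst-case dwell time, up to absolute constants. The branch $\eta/M^2$ does not depend on $m$ or $K$ and corresponds to the scaling in [9]. The middle branch dominates as $\eta\to0$, where it behaves like $\sqrt{\eta/(mMK)}$.

The third branch is the scale of the cyclic certificate in [1]. Write $M_{tot}=\sum_i\alpha_i\|A_i\|_P$ and $K_{tot}=\sum_{i<j}\alpha_i\alpha_j\|[A_i,A_j]\|_P$. The kernel $g$ in [1] is at least $1/2$, so every period $\tau$ certified there satisfies
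$$\tau e^{\tau M_{tot}}K_{tot}<2\eta. \tag{16}$$
When $M_{tot}$ and $K_{tot}$ are comparable to $M$ and $K$, the inequality $e^x-1\le xe^x$ turns this into $\tau/m=O(\ell/(mM))$. For $\ell<m$, the optimal order is larger by a factor of at least $\sqrt{m/\ell}$.

## V. Dimension and Feedback

The preceding obstruction has large dimension. In fixed dimension, some modes can be discarded, and knowledge of the state allows more of them to be discarded.

**Lemma 9 (Sparse feedback).** *Assume (1) in dimension $n\ge2$, with $\eta\le K/n^3$, and put $d=3n+1$. There is an exponentially stabilizing sampled-state feedback whose signals are $h$-slow with $h=\frac1{200}\sqrt{\eta/(Kd)}$.*

*Proof.* Use the sampling period $\tau=c\sqrt{d\eta/K}$ with $c=1/100$. Then $\tau\le1/d\le1/7$ and $K\tau^3/d=c^2\eta\tau$. By homogeneity, let the sampled state $x$ be a unit vector.

Carathéodory's theorem in $\mathbb R^{3n}$ provides a duty vector $\beta$ with at most $d$ nonzero entries such that $E=S_\beta-S$, where $S_\beta=\sum_i\beta_iA_i$, satisfies
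$$Ex=ESx=ES^2x=0.$$
Since $\|[E,S]\|\le K$, we have $\|ES^jx\|=\|[E,S^j]x\|\le jK$. Summing over $j\ge3$ gives $\|Ee^{sS}x\|\le Ks^3$ for $s\le1$. By variation of constants,
$$\|e^{\tau S_\beta}x\|\le e^{-\eta\tau}+K\tau^4\le e^{-\eta\tau}+c^2\eta\tau .$$

Divide the time $\beta_i\tau$ into $\lceil d\beta_i\rceil$ equal slots with window $[0,\tau]$. This is a plan for $\beta$ with at most $2d$ slots, each of duration at most $\tau/d$. Apply Lemmas 1–3 with $\omega_0=2$. Here $\widehat\lambda=10$ and $F-1\le e^{36\tau^2/d}-1\le72\tau^2/d$, so
$$\mathbb E\|\Phi x\|^2\le(e^{-\eta\tau}+c^2\eta\tau)^2+360e^2c^2\eta\tau\le1-\eta\tau .$$
The last step uses $e^{-2\eta\tau}\le1-\frac32\eta\tau$ and $(3+360e^2)c^2<\frac12$. Some ordering of the slots therefore achieves $\|\Phi x\|^2\le1-\eta\tau$. Selecting one at each sampling time gives exponential decay with at most $2d$ switches per period. ∎

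**Lemma 10 (Low-dimensional obstruction).** *Let $d\ge2$, $d\eta/K\le10^{-7}$ and $h=7000\sqrt{\eta/(Kd)}$. There are families of $d$ modes satisfying (1) with the following properties.*

*(a) In dimension less than $8\sqrt d$: every $h$-slow signal has an unbounded trajectory.*

*(b) In dimension less than $32d$: one fixed initial state has an unbounded trajectory under every $h$-slow signal.*

*Proof.* Let $p$ be the least power of two with $p(p-1)/2\ge d$. Then $p<4\sqrt d$. Consider the $p\times p$ Kronecker products of
$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
They are orthogonal matrices, each symmetric or skew, and they form a Frobenius-orthogonal basis. Hence we can choose skew ones $\Gamma_1,\dots,\Gamma_d$ with $\operatorname{tr}\Gamma_i^\top\Gamma_j=p\delta_{ij}$. Let $\bar\Gamma$ be their mean, and set
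$$V_i=\frac{\Gamma_i-\bar\Gamma}4,\qquad\gamma=\frac K{16},\qquad A_i=\begin{bmatrix}-\gamma\mathbb I&\gamma\mathbb I+V_i\\ \gamma\mathbb I&-\gamma\mathbb I\end{bmatrix}-\eta\mathbb I .$$
The uniform average is symmetric and satisfies $S\preceq-\eta\mathbb I$. Also $\|A_i\|\le\frac12+2\gamma+\eta\le1$. The nilpotent parts containing the $V_i$ commute, so $\|[A_i,A_j]\|\le2\gamma\le K$. Thus (1) holds.

Omit the term $-\eta\mathbb I$ for the moment. Consider the $2p\times p$ solution with blocks $X,Y$ and $X(0)=Y(0)=\mathbb I$. Put $Z=X-Y$ and $Q=\frac12(X^\top Y+Y^\top X)$. Since each $V_i$ is skew,
$$\dot Y=\gamma Z,\qquad\dot Z=V_\sigma Y-2\gamma Z,\qquad\dot Q=\gamma Z^\top Z. \tag{17}$$
In particular, $Q$ is positive definite and nondecreasing.

Let $J=[a,a+\tau]$ be a sparse block, where $\tau=dh/4\le1$. Multiply the solution on the right by $Q(a)^{-1/2}$. This preserves ratios of $\det Q$ and makes $Q(a)=\mathbb I$. Define $\zeta^2=\frac1\tau\int_J\|Z\|_F^2$. By (17), $\det Q$ grows across $J$ by a factor of at least $1+\gamma\tau\zeta^2$. We claim that
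$$\zeta^2\ge\rho:=\frac{p\tau^2}{36\cdot576\,d}=\frac{pdh^2}{576^2}. \tag{18}$$

As $\rho\le1$, we may assume $\zeta\le1$. Choose $t_0\in J$ with $\|Z(t_0)\|_F\le\zeta$. Because
$$(Y+\tfrac12Z)^\top(Y+\tfrac12Z)=Q+\tfrac14Z^\top Z\succeq\mathbb I,$$
the singular values of $Y(t_0)$ are at least $1/2$. With $B(t)=\int_{t_0}^tV_\sigma$, equation (17) gives
$$B(t)Y(t_0)=Z(t)-Z(t_0)+2\gamma\int_{t_0}^tZ-\int_{t_0}^tV_\sigma\,\big(Y-Y(t_0)\big).$$
On $J$ we have $\|Y-Y(t_0)\|_F\le\gamma\tau\zeta$. Since $\gamma\le1/8$, the right side has Frobenius norm at most $\|Z(t)\|_F+2\zeta$. Hence $\frac1\tau\int_J\|B\|_F^2\le36\zeta^2$.

On the other hand, $B(t)=\sum_i(y_i(t)-y_i(t_0))\Gamma_i$. The idle modes alone give $\|B(t)\|_F^2\ge p(t-t_0)^2/(48d)$, whose mean over $J$ is at least $p\tau^2/(576d)$. This proves (18).

Each sparse block therefore increases $\log\det Q$ by at least $\gamma\tau\rho/2$. By Lemma 6 and the choice of $h$,
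$$\log\det Q(T)\ge\tfrac14\gamma\rho T-O(1)\ge2.3\,p\eta T-O(1)$$
for arbitrarily large $T$. Restoring $-\eta\mathbb I$ subtracts only $2p\eta T$, so the matrix solution is unbounded. One of its columns proves (a). For (b), take the direct sum of $p$ copies of the system and stack the columns into one state, of dimension $2p^2<32d$. ∎

For a given family, consider the suprema of the values $h$ for which, respectively:

- a periodic signal with dwell time $h$ is exponentially stabilizing;
- one $h$-slow signal drives every initial state to zero;
- each initial state is driven to zero by some $h$-slow signal, which may depend on that state.

Let $H_{\rm per}\le H_{\rm ol}\le H_{\rm fb}$ be the infima of these three quantities over the $n$-dimensional families in $\mathcal F$. We write $\asymp$ for equality up to absolute constant factors.

**Theorem 11 (Open loop versus feedback).** *If $m,n\ge2$ and $\eta\le10^{-7}K/(n^3M)$, then*
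$$H_{\rm per}\asymp H_{\rm ol}\asymp\sqrt{\frac{\eta}{MK\min\{m,n^2\}}},\qquad H_{\rm fb}\asymp\sqrt{\frac{\eta}{MK\min\{m,n\}}}.$$

*Proof.* In this range $\ell\asymp\eta/K$. By Carathéodory's theorem, $S$ is a convex combination of at most $\min\{m,n^2+1\}$ modes. Theorem 5, applied to those modes, gives the lower bound on $H_{\rm per}$. Together with Lemma 9, it also gives the lower bound on $H_{\rm fb}$.

For the upper bounds, an obstruction can be enlarged by repeating modes and by appending the block $-\eta\mathbb I$. Apply Lemma 10(a) with $d=\min\{m,\lfloor n^2/64\rfloor\}$ for $H_{\rm ol}$, and Lemma 10(b) with $d=\min\{m,\lfloor n/32\rfloor\}$ for $H_{\rm fb}$. If the relevant $d$ is less than $2$, then $n<64$. In that case the planar two-mode family of Theorem 7 gives $H_{\rm fb}\le10^5\sqrt{\eta/K}$, which has the required order. ∎

## VI. Numerical Example

We evaluate the two certificates on the same data: uniform duty, with all generator norms and all pairwise commutator norms set to one. By (16), the average dwell time certified by [1] is below $4\eta/(m-1)$. Theorem 5 certifies every dwell time $h<\frac1{12}\sqrt{\log(1+0.4\eta)/m}$. The table lists values of these two formulas.

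| $\eta$ | $m$ | Upper limit of the cyclic certificate | Certified by Theorem 5 |
|---|---|---|---|
| $10^{-2}$ | 3 | $2.0\times10^{-2}$ | $3.0\times10^{-3}$ |
| $10^{-4}$ | 3 | $2.0\times10^{-4}$ | $3.0\times10^{-4}$ |
| $10^{-4}$ | 100 | $4.1\times10^{-6}$ | $5.2\times10^{-5}$ |
| $10^{-6}$ | 100 | $4.1\times10^{-8}$ | $5.2\times10^{-6}$ |

Our constants have not been optimized, and the cyclic certificate can be numerically better for few modes and a moderate margin. The advantage of reshuffling grows without bound as $\eta\to0$ or $m\to\infty$. Its price is a longer period: the periodic signal extracted in Theorem 5 may contain many rounds, and it depends on the matrices.

## VII. Conclusion and Future Work

For $\eta\le M/720$, formula (2) gives, up to absolute constants, the largest stabilizing dwell time that can be guaranteed from the margin, the generator norms, the commutator norms and the number of modes. Dyadic reshuffling attains it without observing the state. Over all dimensions, feedback cannot improve its order. In dimension $n$, with a small margin and at least $n^2$ modes, feedback gains a factor of order $\sqrt n$ in worst-case average dwell time. The dependence on $n$ at larger margins remains open, as do sharp constants and a version of (2) for a prescribed weighted commutator graph.
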